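\documentclass[review,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\newcommand{\R}{\mathbb{R}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Prescribed Time Output Formation Tracking for Uncertain
Heterogeneous Multi-agent Systems with Full Row Rank Input Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prescribed time formation tracking theorem of An, Wang, Fan, Liu and Wang is
given a short proof. The theorem concerns linear followers on an undirected graph,
with full row rank input matrices and solvable regulator equations. The
disturbances, the leader's input and the matched uncertainties have known bounds,
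and the bound on the input gain uncertainty is below one. First, the observer error
and the tracking error are shown to obey differential inclusions of the same form.
Then, one monotonicity argument settles both. It uses no Riccati equation and no
eigenvalue condition on the coupling gains, so these hypotheses are removed. Last,
the settling time is made precise. With the original gain, the prescribed time
$T_2$ must be counted from the instant at which the controller starts, and an
example shows that it cannot be counted from zero.
\end{abstract}

\begin{keyword}
Heterogeneous multi-agent systems \sep formation tracking \sep prescribed time
control \sep distributed observer \sep matched uncertainty.
\end{keyword}
\end{frontmatter}

\section{Introduction}
Teams of aerial vehicles or spacecraft are often required to follow a leader while
keeping a moving pattern \cite{Bhowmick,Wei}. When the members of such a
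multi-agent system (MAS) have different dynamics, a standard approach is to estimate
the leader's state by a distributed observer and to track the estimate by a local
controller \cite{Hua}.

Many tasks also have a deadline. Finite time designs \cite{Wu} settle at a time that
depends on the initial state, and fixed time designs \cite{Cai} bound this time
uniformly. Prescribed time designs \cite{Song,Wang} make the deadline a parameter,
by using a gain that blows up there. They have been developed for heterogeneous MAS
on directed graphs in \cite{Zuo,Shi}.

Uncertainty adds a further difficulty. An et al.\ \cite[Theorem 2]{An} obtained
prescribed time formation tracking with uncertain state and input matrices,
disturbances and an unknown leader's input. Theirs is the only proof of this theorem
known to us. It consists of two Lyapunov analyses, equations (12)--(21) and
(31)--(41) of \cite{An}, each resting on a Riccati equation and a quoted stability
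lemma. The first diagonalizes the graph matrix, and the second compensates four
kinds of perturbation one after another.

A shorter proof, for the same observer and controller, is given in this paper. Its
contributions are as follows.\\
(1) The two analyses are replaced by one lemma, proved in a few lines. The observer
and the controller then only have to be written in the form that the lemma requires.
For the controller, all perturbations are handled by a single triangle inequality.\\
(2) The constant linear part of the error dynamics never has to be stabilized. Under
Assumptions 1--5 below and the original bounds on the switching gains, the theorem
therefore holds with arbitrary positive definite weights, arbitrary constant coupling
gains and an arbitrary constant state feedback gain.\\
(3) The result is proved for any deadline later than that of the observer. This
resolves a discrepancy in \cite{An} between the instants $T_2$ and $T_1+T_2$; see
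Remark \ref{rem:source}.

The individual tools are known. The two quadratic forms are those of \cite{An}.
Dominating a matched perturbation by a unit vector term, even when the perturbation
depends on the control, is the method of Lyapunov redesign
\cite{Gutman}, \cite[Section 14.2]{Khalil}. Switching terms were used against an
unknown leader's input in \cite{Li}. That a blow-up gain tolerates a growth term in
the Lyapunov inequality, and an arbitrary constant feedback gain, appears in Zuo et
al.\ \cite[Definition 2.3, Theorem 3.1]{Zuo}, for exactly known agents and a leader
without input. The role of the divergent integral of the gain is discussed in
\cite{Abdel}. What is added here is the reduction of both loops of \cite{An} to one
inclusion, to which these ideas are applied once.

Section 2 states the problem and proves the lemmas. Section 3 treats the observer and
then the controller. Section 4 contains the example on the settling time, and
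Section 5 concludes.\\
\textbf{Notations}. The Euclidean norm and its induced matrix norm are written
$\|\cdot\|$, the Kronecker product is $\otimes$, and $\col(z_i)$ stacks the vectors
$z_i$. We write $Q>0$ if $Q$ is symmetric and positive definite. The set $\Sgn(s)$ is
$\{s/\|s\|\}$ for $s\ne0$ and the closed unit ball for $s=0$. Thus every
$\sigma\in\Sgn(s)$ satisfies $\|\sigma\|\le1$ and $s^T\sigma=\|s\|$.

\section{Preliminaries and Problem Formulation}
\subsection{Graph Theory}
There are $N$ followers and one leader, labelled $0$. The followers communicate with
weights $a_{ij}\ge0$, and $L$ is the corresponding Laplacian matrix. Let $b_i=1$ if
follower $i$ receives the leader's state and $b_i=0$ otherwise, and put
$H=L+\diag\{b_i\}$.

\begin{assumption}
The weights satisfy $a_{ij}=a_{ji}$, and every follower can be reached from the
leader.
\end{assumption}

\subsection{Problem Formulation}
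For $t\ge0$, follower $i$ and the leader obey
\begin{align}
\dot x_i&=\big(A_i+B_iN_i(t)\big)x_i+B_i\big(I+M_i(t)\big)(u_i+d_i),
 & y_i&=C_ix_i,\label{follower}\\
\dot x_0&=A_0x_0+B_0u_0, & y_0&=C_0x_0,\label{leader}
\end{align}
where $x_i\in\R^{n_i}$, $u_i\in\R^{m_i}$ and $y_i\in\R^q$ for $i=0,\dots,N$. The
functions $N_i$, $M_i$, $d_i$ and $u_0$ are measurable and unknown to the followers,
and
\[
\|N_i(t)\|\le\bar N,\qquad \|M_i(t)\|\le\bar M<1
\]
with known constants $\bar N$ and $\bar M$. In \cite{An}, $M_i$ is also diagonal,
which is not needed here.

\begin{assumption}
There are known constants with $\|u_0(t)\|\le\bar u$ and $\|d_i(t)\|\le\bar d$ for
all $t$ and $i$.
\end{assumption}

\begin{assumption}
Each of $B_1,\dots,B_N$ has full row rank.
\end{assumption}

\begin{assumption}
For each follower there are matrices $X_i$, $U_i$ with $X_iA_0=A_iX_i+B_iU_i$ and
$C_iX_i=C_0$.
\end{assumption}

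Given formation offsets $h_i(t)$ and a deadline $\bar T$, the aim is to make the
errors $\bar e_i=y_i-y_0-h_i$ tend to zero as $t\to\bar T$ and stay at zero afterwards.

Since the feedback is discontinuous, a notion of solution is needed. An \emph{arc} is
a continuous function on an interval that is locally absolutely continuous outside a
finite set. A \emph{solution} is an arc on $[0,\infty)$ that satisfies the closed-loop
relations almost everywhere, with $\Sgn$ set-valued as above. This includes Filippov
solutions, as well as solutions for the convention that the switching terms vanish at
zero. Existence is checked in Remark \ref{rem:exist}.

\subsection{Related Lemmas}
Fix $v>0$. The gain with deadline $\tau$ is
\begin{equation}\label{gain}
\varphi_\tau(t)=\frac{v}{\tau-t}\quad(t<\tau),\qquad
\varphi_\tau(t)=0\quad(t\ge\tau).
\end{equation}

\begin{lemma}\label{lem:main}
Let $Q,D,\Gamma,G_1,\dots,G_p$ be constant matrices with $Q>0$ and $QD>0$. Let
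$t_0<\tau$, and let $z$ be an arc on an interval $J$ with
$[t_0,\tau)\subseteq J\subseteq[t_0,\infty)$. Suppose that, for almost every $t\in J$,
\begin{equation}\label{form}
\dot z=(\Gamma-\varphi_\tau D)z+\sum_{k=1}^pG_k(w_k-r_k\sigma_k),\quad
\sigma_k\in\Sgn(G_k^TQz),\quad \|w_k\|\le r_k,
\end{equation}
where $w_k$, $r_k$ and $\sigma_k$ may depend on $t$. Then $z(t)\to0$ as
$t\uparrow\tau$, and $z(t)=0$ for all $t\in J$ with $t\ge\tau$.
\end{lemma}

\begin{proof}
With $s_k=G_k^TQz$, the $k$th summand contributes to $z^TQ\dot z$ the amount
\[
s_k^T(w_k-r_k\sigma_k)\le(\|w_k\|-r_k)\|s_k\|\le0 .
\]
Every quadratic form is bounded by a multiple of any positive definite one. Hence
there are constants $\gamma,\delta>0$ with $2z^TQ\Gamma z\le\gamma z^TQz$ and
$2z^TQDz\ge\delta z^TQz$. The arc $W=\exp(-\gamma t)\,z^TQz$ therefore satisfies
\[
\dot W\le-\delta\varphi_\tau W\le0
\]
almost everywhere, so it is nonincreasing on $J$. Let $W_*\ge0$ be its limit as
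$t\uparrow\tau$. Integration gives
$\delta W_*\int_{t_0}^t\varphi_\tau\le W(t_0)$ for $t_0\le t<\tau$. The integral
diverges as $t\uparrow\tau$, so $W_*=0$. Being nonnegative and nonincreasing, $W$
vanishes from $\tau$ on.
\end{proof}

The second lemma is standard \cite{Hong}.

\begin{lemma}\label{lem:H}
Assumption 1 implies $H>0$.
\end{lemma}

\begin{proof}
The matrix $H$ is symmetric, and
$\zeta^TH\zeta=\frac12\sum_{i,j}a_{ij}(\zeta_i-\zeta_j)^2+\sum_ib_i\zeta_i^2$. If this
vanishes, then $\zeta$ is constant on each component of the follower graph. Each
component contains a node with $b_i=1$, so $\zeta=0$.
\end{proof}

\section{Main Result}
The observer and the controller of \cite{An} are now recalled, with fewer restrictions
on their parameters, and each is put in the form (\ref{form}). Fix $0<T_1<\bar T$.

\subsection{The Prescribed Time Observer}
With $\eta_i=\sum_ja_{ij}(\xi_i-\xi_j)+b_i(\xi_i-x_0)$, follower $i$ estimates $x_0$ by
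\begin{equation}\label{observer}
\dot\xi_i=A_0\xi_i-\frac{c_i}{2}B_0B_0^TP_0\eta_i-\beta_i\varphi_{T_1}\eta_i
-\alpha_i\hat\sigma_i,\qquad\hat\sigma_i\in\Sgn(P_0\eta_i).
\end{equation}
Here the $c_i$ are arbitrary real constants, and
\begin{equation}\label{obspar}
P_0>0,\qquad\beta_i>0,\qquad\alpha_i\ge\|B_0\|\bar u .
\end{equation}

\begin{theorem}\label{thm1}
Under Assumptions 1--2 and (\ref{obspar}), every solution of (\ref{leader}) and
(\ref{observer}) satisfies $\xi_i(t)=x_0(t)$ for all $t\ge T_1$ and all $i$.
\end{theorem}

\begin{proof}
Put $z=\col(\xi_i-x_0)$, so that $\col(\eta_i)=(H\otimes I)z$. Let $c=\diag\{c_i\}$
and $\beta=\diag\{\beta_i\}$, and let $G_i$ be the $i$th block of $n_0$ columns of
$I_{Nn_0}$. Subtracting (\ref{leader}) from (\ref{observer}) gives
\[
\dot z=(\Gamma-\varphi_{T_1}D)z+\sum_{i=1}^NG_i(-B_0u_0-\alpha_i\hat\sigma_i),
\]
where $\Gamma=I\otimes A_0-\frac12cH\otimes B_0B_0^TP_0$ and $D=\beta H\otimes I$.
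Take $Q=H\otimes P_0$. By Lemma \ref{lem:H}, $Q>0$ and $QD=H\beta H\otimes P_0>0$.
Moreover, $G_i^TQz=P_0\eta_i$ and $\|B_0u_0\|\le\alpha_i$. Lemma \ref{lem:main} applies
with $t_0=0$ and $\tau=T_1$.
\end{proof}

\subsection{The Prescribed Time Formation Controller}
The offsets are generated by $\dot{\tilde h}_i=A_{hi}\tilde h_i$ and
$h_i=C_{hi}\tilde h_i$.

\begin{assumption}
For each follower there are matrices $X_{hi}$, $U_{hi}$ with
$X_{hi}A_{hi}=A_iX_{hi}+B_iU_{hi}$ and $C_iX_{hi}=C_{hi}$.
\end{assumption}

By Assumption 3, $B_i$ has a right inverse $B_i^+$. Choose any $P_i>0$, any
$K_{i,1}\in\R^{m_i\times n_i}$ and any scalar $K_{i,4}>0$, and set
\begin{gather*}
K_{i,2}=U_i-K_{i,1}X_i,\qquad K_{i,3}=U_{hi}-K_{i,1}X_{hi},\\
F_i=B_i^+X_iB_0,\qquad e_i=x_i-X_i\xi_i-X_{hi}\tilde h_i .
\end{gather*}
The control is $u_i=0$ for $t\le T_1$. For $t>T_1$ it is
\begin{equation}\label{control}
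u_i=u_{i,1}-r_i\sigma_i,\qquad\sigma_i\in\Sgn(B_i^TP_ie_i),
\end{equation}
where
\begin{align*}
u_{i,1}&=K_{i,1}x_i+K_{i,2}\xi_i+K_{i,3}\tilde h_i-K_{i,4}\varphi_{\bar T}B_i^+e_i,\\
\ell_i&=\|K_{i,1}x_i\|+\|K_{i,2}\xi_i\|+\|K_{i,3}\tilde h_i\|
 +K_{i,4}\varphi_{\bar T}\|B_i^+e_i\|,\\
r_i&=\rho_1+\rho_2\|x_i\|+\rho_3\|F_i\|+\rho_4\ell_i,
\end{align*}
and the constants $\rho_1,\dots,\rho_4$ satisfy
\begin{equation}\label{rho}
\rho_1\ge\frac{(1+\bar M)\bar d}{1-\bar M},\quad
\rho_2\ge\frac{\bar N}{1-\bar M},\quad
\rho_3\ge\frac{\bar u}{1-\bar M},\quad
\rho_4\ge\frac{\bar M}{1-\bar M}.
\end{equation}
The term $-r_i\sigma_i$ is the sum $u_{i,2}+u_{i,3}$ of \cite[(25)--(26)]{An}, whose
seven summands are multiples of the same unit vector.

\begin{theorem}\label{thm2}
Let Assumptions 1--5 hold for the system (\ref{follower})--(\ref{leader}), and let
$0<T_1<\bar T$. Apply the observer (\ref{observer}) and the controller
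(\ref{control}), with parameters satisfying (\ref{obspar}) and (\ref{rho}). Then, for
every solution and every follower, $\bar e_i(t)\to0$ as $t\to\bar T$, and
$\bar e_i(t)=0$ for all $t\ge\bar T$.
\end{theorem}

\begin{proof}
For $t\ge T_1$, Theorem \ref{thm1} gives $\xi_i=x_0$. By Assumptions 4 and 5 and the
identity $X_iB_0=B_iF_i$, it follows that $\bar e_i=C_ie_i$ and, almost everywhere,
\begin{gather*}
\dot e_i=A_ie_i+B_i\big(u_i-U_ix_0-U_{hi}\tilde h_i+w_i\big),\\
w_i:=(I+M_i)d_i+N_ix_i-F_iu_0+M_iu_i .
\end{gather*}
The choice of $K_{i,2}$ and $K_{i,3}$ means that
$u_{i,1}=U_ix_0+U_{hi}\tilde h_i+K_{i,1}e_i-K_{i,4}\varphi_{\bar T}B_i^+e_i$. Hence
\[
\dot e_i=\big(A_i+B_iK_{i,1}-\varphi_{\bar T}K_{i,4}I\big)e_i+B_i(w_i-r_i\sigma_i).
\]
Since $\|u_i\|\le\ell_i+r_i$, condition (\ref{rho}) yields
\[
\|w_i\|\le
\underbrace{(1+\bar M)\bar d+\bar N\|x_i\|+\bar u\|F_i\|+\bar M\ell_i}_{\le(1-\bar M)r_i}
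+\bar Mr_i\le r_i .
\]
Lemma \ref{lem:main} therefore applies to $e_i$, with $Q=P_i$, $D=K_{i,4}I$, $p=1$,
$G_1=B_i$, $t_0=T_1$ and $\tau=\bar T$. The claim follows from $\bar e_i=C_ie_i$.
\end{proof}

\begin{remark}\label{rem:source}
The design of \cite{An} is the special case in which $v>2$,
$c_i\ge1/\lambda_{\min}(H)$, $K_{i,1}=-B_i^TP_i$ and
\begin{equation}\label{riccati}
A_i^TP_i+P_iA_i-P_iB_iB_i^TP_i+I=0,\qquad i=0,\dots,N.
\end{equation}
(The initial time is taken as $0$, and the misprints $B$ and $x_1$ in (11) and (27) of
\cite{An} are read as $B_0$ and $x_i$.) Its time-varying gains are
$\dot\mu_1/\mu_1=\varphi_{T_1}$ and $\dot\mu_2/\mu_2=\varphi_{T_1+T_2}$, where
$T_2>T_1$. Thus Theorem \ref{thm2} with $\bar T=T_1+T_2$ gives \cite[Theorem 2]{An},
the prescribed time $T_2$ being counted from the start of $\mu_2$, as in
\cite[Lemma 1]{An}. The last lines of the proof in \cite{An} assert instead that
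$\bar e_i(t)=0$ for $t>T_2$. For the gain printed there this is false, as Section 4
shows. It becomes true for the gain $\varphi_{T_2}$, by Theorem \ref{thm2} with
$\bar T=T_2$.
\end{remark}

\begin{remark}\label{rem:exist}
Solutions exist for all initial states, a point not treated in \cite{An} and not used
above. The following standard result \cite[Section 5]{Deimling} is needed. Suppose
that $\mathcal F(t,x)$ has nonempty compact convex values, is measurable in $t$ and
upper semicontinuous in $x$, and is bounded by a constant times $1+\|x\|$ on a compact
time interval. Then $\dot x\in\mathcal F(t,x)$ has an absolutely continuous solution on
that interval for every initial state.

The closed loop meets these conditions on compact subintervals of $[0,T_1)$,
$[T_1,\bar T)$ and $[\bar T,\infty)$. To join the three pieces, the state must have left
limits at $T_1$ and $\bar T$. Before $T_1$, the states $x_0$, $\tilde h_i$ and $x_i$ solve
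linear equations with bounded coefficients and inputs, and Lemma \ref{lem:main} with
$J=[0,T_1)$ gives $\xi_i-x_0\to0$. After continuing to $[0,\bar T)$, the two proofs
above, with $J=[0,\bar T)$ and $J=[T_1,\bar T)$, give $\xi_i=x_0$ on $[T_1,\bar T)$ and
$e_i\to0$ as $t\uparrow\bar T$. So both limits exist.
\end{remark}

\section{Example}
A scalar system that can be solved exactly shows that the instant $\bar T$ in Theorem
\ref{thm2} cannot in general be replaced by an earlier one. Take one follower with
$b_1=1$, and let
\[
A_0=A_1=A_{h1}=0,\qquad B_0=B_1=C_0=C_1=C_{h1}=1 .
\]
Then $X_1=X_{h1}=F_1=1$ and $U_1=U_{h1}=0$, and $P_0=P_1=1$ solve (\ref{riccati}).
Choose
\begin{gather*}
\bar M=\bar N=\bar d=\bar u=\tfrac13,\qquad
c_1=\alpha_1=\beta_1=\rho_1=\dots=\rho_4=1,\\
K_{1,1}=-1,\quad K_{1,4}=\tfrac18,\quad v=4,\quad T_1=1,\quad T_2=2,\quad
\bar T=T_1+T_2=3 .
\end{gather*}
All hypotheses of \cite[Theorem 2]{An} hold. Let $N_1$, $M_1$, $d_1$, $u_0$, $x_0$ and
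$\tilde h_1$ vanish identically, and let $x_1(0)=\kappa>0$.

Then $x_1(1)=\kappa$, and for $t\ge1$ one has $\xi_1=0$ and $\bar e_1=e_1=x_1$. While
$x_1>0$ and $1<t<3$,
\[
-u_{1,1}=\ell_1=x_1+\frac{x_1}{2(3-t)},\qquad r_1=2+x_1+\ell_1 .
\]
Thus $\dot x_1=-3x_1-x_1/(3-t)-2$, and up to its first zero
\[
x_1(t)=(3-t)\exp(3-3t)\left(\frac\kappa2-\int_1^t\frac{2\exp(3s-3)}{3-s}\,ds\right).
\]
For each $t_*\in(1,3)$ the integral is bounded on $[1,t_*]$, so a large enough $\kappa$
makes $\bar e_1$ positive on all of $[1,t_*]$. Taking $t_*>2$ shows that the error need
not vanish for $t>T_2$. A similar scalar equation is used in \cite[Example 1]{Kuang} to
show that an individual trajectory can arrive before the deadline.

\section{Conclusion}
Under Assumptions 1--5, the observer error and the tracking error in the design of
\cite{An} satisfy inclusions of one form. In each, a sufficiently large switching term
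dominates the perturbation, and a gain with divergent integral overcomes the constant
linear part. This proves formation tracking from the deadline of the controller's gain
onwards, without the Riccati equations or the eigenvalue condition on the coupling
gains.

\end{document}
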